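# Refuting Norm-Bounded Koopman Closure of Soft State Abstractions: Minimax Sample Size and a Dimension-Free Helly Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft state abstraction maps states to the probability simplex with $C$ vertices. A positive lower confidence bound on its best linear prediction error refutes exact Koopman closure within a spectral-norm limit $\kappa$. We determine how many independent transition pairs a distribution-free bound needs in order to become positive when the optimal root-mean-square error is at least $\varepsilon$. Fix $\kappa\ge1$, the confidence level, and any $\varepsilon\in(0,1)$ outside a countable set. As $C\to\infty$, the minimax sample size is $\Theta(C^{1-1/k})$ for an integer $k$ independent of $C$. It is attained by checking whether a matrix within the norm limit interpolates the sample.

The integer $k$ is an approximate Helly number. We prove that if every $k$ pairs of a finite simplex-valued family can be interpolated within the norm limit, then the whole family can be fitted with error $O(\kappa(\log\log k/\log k)^{1/5})$, in every dimension. An example based on the fast Hadamard transform has error of order $(\log k)^{-3/2}$. Thus $\log k$ lies between two powers of $1/\varepsilon$ for small $\varepsilon$, whereas $k=\lfloor\kappa^2\rfloor+1$ for one-hot coordinates. In the worst case, the empirical-risk certificate of Kumar and Kargaran needs polynomially more pairs than the optimum. When $k\ge3$, their class-based certificates can vanish at every sample size.

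## 1 Introduction

A soft state abstraction describes a state by $C$ nonnegative class weights with total one. It is exactly closed if one matrix carries the current weights to the next ones. Under deterministic dynamics, the weight functions then span a Koopman-invariant space.

Kumar and Kargaran (2026a) give lower confidence bounds, called certificates, on the least root-mean-square error (RMSE) of a prediction matrix with spectral norm at most $\kappa$. A positive certificate refutes exact closure within this limit, and positivity is the outcome that their Van der Pol study counts. They note that their bounds vanish whenever a permitted matrix interpolates the sample.

For some model classes, positive risk can be certified long before interpolation fails (Müller et al., 2025). We ask whether this happens for soft abstractions in the worst case, and how many transition pairs the best possible certificate needs.

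### 1.1 From small obstructions to a sample size

Suppose that the coordinates are one-hot and that $k$ classes have the same successor. Interpolating these transitions requires norm $\sqrt k$, so they conflict when $k>\kappa^2$. Scatter such conflicts over $C$ classes. A sample of $M\ll C$ pairs contains about $C(M/C)^k$ complete conflicts, which suggests the threshold $M\asymp C^{1-1/k}$.

Two things could invalidate this estimate. A certificate might infer positive error without seeing any conflict. Soft coordinates might also have large error without any conflict of bounded size, as general unit vectors do (Section 5.1). We exclude the first possibility in the minimax sense and the second for all simplex-valued coordinates.

### 1.2 Representation and certification task

Let $\Phi$ be a fixed coordinate map. Write $\phi=\Phi(x)$ and $z=\Phi(x^+)$ for the current and successor coordinates. To treat hard and soft coordinates together, fix $\vartheta\in[0,1]$ and let
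$$\Delta_C^\vartheta=\Bigl\{v\in\mathbb R_+^C:\ \sum_c v_c=1,\ \max_c v_c\ge1-\vartheta\Bigr\}.$$
The main case $\vartheta=1$ is the whole simplex, and $\vartheta=0$ gives one-hot coordinates.

A *law* is any distribution $\mathbb P$ of $(\phi,z)$ on $\Delta_C^\vartheta\times\Delta_C^\vartheta$. A matrix $B$ is *admissible* if $\|B\|_2\le\kappa$. The optimal RMSE is
$$\mathcal D_\kappa(\mathbb P)=\min_{\|B\|_2\le\kappa}\bigl(\mathbb E\|z-B^\top\phi\|^2\bigr)^{1/2}\in[0,1].$$

A *certificate* is a possibly randomized function $L\ge0$ of $M$ independent pairs such that $L\le\mathcal D_\kappa(\mathbb P)$ with probability at least $1-\delta$ under every law. Let $M^*(C,\varepsilon)$ be the least $M$ for which some certificate is positive with probability at least $1-\delta$ whenever $\mathcal D_\kappa(\mathbb P)\ge\varepsilon$.

Every law arises from a deterministic system: take pairs $(v,v')$ as states, with $F(v,v')=(v',v)$ and $\Phi(v,v')=v$. Our lower bounds therefore apply even when the states are observed and $F$, $\Phi$, and the reference labels are known. Reference classes of probability zero are allowed.

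### 1.3 Contributions and scope

**The minimax sample size.** Let $h_k$ be the supremum of the optimal RMSE over finite families in which every $k$ pairs have an admissible interpolant. For fixed $\kappa\ge1$, $\vartheta$, and $\delta<1/2$, Theorem 2.2 gives
$$M^*(C,\varepsilon)=\Theta\bigl(C^{1-1/k}\bigr)\qquad\text{whenever } h_k<\varepsilon<h_{k-1}.$$
The lower bound covers all certificates, and an interpolation check attains it. Proposition 2.6 shows that none of the four certificates of Kumar and Kargaran (2026a) attains this rate when $k\ge3$.

**A dimension-free Helly theorem.** For $\vartheta>0$ and large $k$, Theorems 3.1 and 4.2 give
$$\frac{a\,\vartheta\kappa}{(\log k)^{3/2}}\ \le\ h_k\ \le\ A\kappa\Bigl(\frac{\log\log k}{\log k}\Bigr)^{1/5},$$
with absolute constants $a,A>0$. The exponent of $C$ is therefore a staircase function of $\varepsilon$ with infinitely many steps. It stays below one and tends to one as $\varepsilon\to0$. For one-hot coordinates it equals $1-1/(\lfloor\kappa^2\rfloor+1)$ for every $\varepsilon\in(0,1)$.

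**Scope.** The results concern positivity of a certificate, with $C\to\infty$ and the other parameters fixed. For soft coordinates, we bound the step locations $h_k$ but do not compute them in general.

### 1.4 Related work and positioning

**Lower confidence bounds on minimum risk.** The certificate that we show to be optimal is that of Müller et al. (2025, Theorem 2). Their general impossibility theorem is a birthday argument. It cannot go beyond order $\sqrt C$ here, because $O(C)$ pairs already reveal the error. Wu and Yang (2026) give concentration bounds for minimal risk. Kong and Valiant (2018) obtain accuracy-dependent sublinear exponents for scalar regression under assumptions on the design. For scalar Lipschitz decoders, Kumar and Kargaran (2026b) study a hierarchy of block bounds and show that no fixed block size gives a uniform relative guarantee.

**Sample-based testing.** Finding one of many disjoint $k$-element witnesses with $n^{1-1/k}$ samples is a standard technique (Goldreich & Ron, 2016). Helly-type theorems have also been used to build testers (Chakraborty et al., 2014). Blais et al. (2021), Chen et al. (2026), and Fei (2026) study distribution-free testing of Boolean classes and graph properties. Our lower bound uses Poissonized moment matching (Raskhodnikova et al., 2009; Valiant, 2011). The idea of masking collisions with heavy elements goes back to Batu et al. (2000).

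**Helly theorems without dimension.** The Euclidean theorem of Adiprasito et al. (2020), applied in the Frobenius norm, gives error $\kappa\sqrt{C/k}$ in our setting. This is trivial for $k\le C$. Ivanov (2026) proves related local-to-global results with explicit dependence on the dimension. Interpolability is a semidefiniteness condition on Gram matrices, and small principal submatrices have been studied by Blekherman et al. (2022) and Bakshi et al. (2020). The latter work detects violations of size proportional to the order of the matrix. In our problem, all the violating eigenvalues can remain bounded as the order grows.

### 1.5 Notation and basic conventions

Throughout, $\kappa\ge1$ and $0<\delta<1/2$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$, and $\mathrm e^i$ is a canonical basis vector. The mass of a finite measure $\mu$ is $|\mu|$. On $L^2(\mu)$, we write $u\otimes u$ for the operator $f\mapsto\langle u,f\rangle u$ and $\|\cdot\|_{1\to1}$ for the operator norm on $L^1(\mu)$. For self-adjoint $G$, the positive part is $G_+$, and $N(G;t)$ is the number of eigenvalues above $t$.

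### 1.6 Organization

Section 2 expresses the minimax sample size through the numbers $h_k$. Section 3 bounds them from above, and Section 4 gives the examples that bound them from below. Section 5 discusses the assumptions. The appendices contain a polynomial construction and a stability argument.

## 2 Certifying Positive Prediction Error for Fixed Soft Coordinates

### 2.1 Local interpolation and the minimax sample size

**Definition 2.1 (Helly errors).** A family of pairs is *interpolable* if one admissible matrix satisfies $z=B^\top\phi$ on all of them. It is *$k$-wise interpolable* if every subfamily with at most $k$ members is interpolable. Let $h_k=h_k(\kappa,\vartheta)$ be the supremum of $\mathcal D_\kappa(\mathbb Q)$ over all $C$ and all finitely supported laws $\mathbb Q$ whose support is $k$-wise interpolable.

The sequence $h_k$ is nonincreasing. A family is interpolable exactly when $\|\sum_iv_iz^i\|\le\kappa\|\sum_iv_i\phi^i\|$ for all real coefficients $v_i$.

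**Theorem 2.2 (Minimax sample size).** *If $k\ge2$ and $h_k<\varepsilon<h_{k-1}$, then*
$$M^*(C,\varepsilon)=\Theta\bigl(C^{1-1/k}\bigr)\qquad(C\to\infty),$$
*with constants depending on $\kappa,\vartheta,\delta,\varepsilon$. Every $\varepsilon\in(0,1)\setminus\{h_1,h_2,\dots\}$ satisfies the hypothesis for exactly one integer $k=k(\varepsilon)$.*

The first assertion follows from Propositions 2.3 and 2.5, with $\gamma<1-2\delta$ in the latter. The second follows from $h_1=1$ (Proposition 4.1) and $h_k\to0$ (Theorem 3.1).

### 2.2 A certificate that attains the rate

Define
$$\widehat R_M=\min_{\|B\|_2\le\kappa}\frac1M\sum_{i=1}^M\|z^i-B^\top\phi^i\|^2,\qquad L^{\rm int}=\bigl(\delta\widehat R_M\bigr)^{1/2}.$$
Since $\mathbb E\widehat R_M\le\mathcal D_\kappa(\mathbb P)^2$, Markov's inequality shows that $L^{\rm int}$ is a certificate. It is computed by a convex program and is positive exactly when the sample is not interpolable.

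**Proposition 2.3 (Sufficient sample size).** *Let $\varepsilon>h_k$. There is a constant $A$, independent of $C$, such that $\Pr(L^{\rm int}>0)\ge1-\delta$ whenever $\mathcal D_\kappa(\mathbb P)\ge\varepsilon$ and $M\ge AC^{1-1/k}$.*

*Proof.* Put $g=\varepsilon^2-h_k^2>0$.

*Step 1: a sample of linear size has large error.* Let $\Sigma$ be the second-moment matrix of $(\phi,z)\in\mathbb R^{2C}$, and let $\widehat\Sigma$ be its estimate from $n$ pairs. As $\|(\phi,z)\|^2\le2$, we have $\mathbb E\|\widehat\Sigma-\Sigma\|_F\le2/\sqrt n$.

The risk of an admissible $B$ is $\operatorname{tr}(X_B\Sigma)$, where $X_B=[-B^\top\ I]^\top[-B^\top\ I]$ and $\|X_B\|_F\le(1+\kappa^2)\sqrt C$. By Markov's inequality, taking $n=\lceil A_1C\rceil$ with $A_1$ large gives
$$\widehat R_n\ge h_k^2+g/2\tag{1}$$
with probability at least $1-\delta/3$.

*Step 2: this sample contains many disjoint conflicts.* Call an index set a conflict if it has at most $k$ elements and its pairs are not interpolable. Remove a maximal collection of disjoint conflicts, and let $W$ be their number.

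The remaining pairs are $k$-wise interpolable. Some admissible matrix therefore has total squared error at most $nh_k^2$ on them. Its loss on each removed pair is at most $(1+\kappa)^2$. On the event (1), it follows that
$$W\ge W_0:=\frac{gn}{2k(1+\kappa)^2}.$$

*Step 3: thin the sample.* Keep each index independently with probability $\pi=\min\{1,(\log(3/\delta)/W_0)^{1/k}\}$. On the event (1), the probability that no conflict is kept in full is zero if $\pi=1$, and at most $(1-\pi^k)^{W_0}\le\delta/3$ otherwise.

Let $b(M)$ be the probability that $M$ independent pairs are interpolable, and let $K$ be the number of kept indices. We have shown that $\mathbb E\,b(K)\le2\delta/3$. If $M\ge3\pi n$, then $\Pr(K\le M)\ge2/3$. Since $b$ is nonincreasing, $b(M)\le\delta$. Finally, $\pi n=O(C^{1-1/k})$. ∎

For $\vartheta=1$, the conclusion does not rely on exact arithmetic. Appendix B shows that, at the same order of sample size, $M\widehat R_M$ exceeds a positive constant independent of $C$.

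### 2.3 A lower bound for every certificate

A law without small conflicts may still be recognizable from the frequencies of small patterns. The next lemma hides these frequencies at an arbitrarily small cost in probability mass.

Identify measures on an $m$-element set with vectors $\mu\in\mathbb R_+^m$. Let $\mathcal N$ be the set of such vectors with at most $k-1$ nonzero entries.

**Lemma 2.4 (Moment matching).** *Let $k\ge2$, let $\mathbb Q\in\mathbb R_+^m$ be a probability vector, and let $\eta>0$. There are finitely supported distributions $\Pi_0$ on $\mathcal N$ and $\Pi_1$ on $\mathcal N\cup\{\mathbb Q\}$ whose moments agree through degree $k-1$, and*
$$0<\mathbb E_{\Pi_1}|\mu|\le(1+\eta)\,\Pi_1(\{\mathbb Q\}).$$

*Proof.* The monomials $\mu^\alpha$ with $1\le|\alpha|\le k-1$ are linearly independent on $\mathcal N$. Indeed, $\mathcal N$ contains the orthant spanned by the variables of $\mu^\alpha$. Restricting a vanishing combination to this orthant shows that the coefficient of $\mu^\alpha$ is zero.

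Hence there are finitely supported signed measures $\sigma_\alpha$ on $\mathcal N$ with
$$\int\mu^\beta\,d\sigma_\alpha=\mathbf 1_{\{\beta=\alpha\}},\qquad1\le|\beta|\le k-1.$$
Dilate the support of $\sigma_\alpha$ by $t$ and multiply its weights by $t^{-|\alpha|}$. This preserves the displayed identities and multiplies $\int|\mu|\,d|\sigma_\alpha|$ by $t^{1-|\alpha|}$. For $|\alpha|\ge2$, we can thus make the last integral as small as we wish.

Let $\nu$ put mass $\mathbb Q_i$ at $\mathrm e^i\in\mathcal N$, so that its mean is $\mathbb Q$. Set
$$\sigma=\sum_{2\le|\alpha|\le k-1}\Bigl(\mathbb Q^\alpha-\int\mu^\alpha\,d\nu\Bigr)\sigma_\alpha,$$
with dilations so large that $\int|\mu|\,d|\sigma|\le\eta$. Write $\sigma=\sigma_+-\sigma_-$ for its Jordan decomposition.

The measure $\nu+\sigma_+$ has the same moments of degrees $1,\dots,k-1$ as the sum of $\sigma_-$ and a unit mass at $\mathbb Q$. Divide both measures by a common number larger than their masses. Placing the remaining probability at $0\in\mathcal N$ gives $\Pi_0$ and $\Pi_1$. ∎

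**Proposition 2.5 (Necessary sample size).** *Let $k\ge2$, $0<\varepsilon<h_{k-1}$, and $\gamma>0$. There is $a>0$ such that the following holds for all large $C$ and all $M\le aC^{1-1/k}$. For every certificate $L$, some law with $\mathcal D_\kappa(\mathbb P)\ge\varepsilon$ has $\Pr(L>0)\le\delta+\gamma$.*

*Proof.* *Step 1: construct two random laws.* Choose a finitely supported law $\mathbb Q$, in some dimension $C_0$, with $(k-1)$-wise interpolable support $\Omega$ and $\mathcal D_\kappa(\mathbb Q)>\varepsilon$. Apply Lemma 2.4 with $(1+\eta)\varepsilon^2<\mathcal D_\kappa(\mathbb Q)^2$.

Place a copy of $\Omega$ in each of $n=\lfloor C/C_0\rfloor$ disjoint coordinate blocks. Draw measures $\mu^1,\dots,\mu^n$ on these copies independently, either all from $\Pi_0$ or all from $\Pi_1$. Let $\mathbb P$ be their normalized sum. If they all vanish, let $\mathbb P$ be a point mass at one of the pairs.

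Under $\Pi_0$, each block carries at most $k-1$ pairs. A block-diagonal matrix then gives $\mathcal D_\kappa(\mathbb P)=0$.

The diagonal blocks of an admissible matrix are admissible, and deleting the other blocks does not increase any loss. Under $\Pi_1$, therefore,
$$\mathcal D_\kappa(\mathbb P)^2\ge\mathcal D_\kappa(\mathbb Q)^2\,\frac{\#\{i:\mu^i=\mathbb Q\}}{\sum_i|\mu^i|}.$$
By the law of large numbers, this exceeds $\varepsilon^2$ with probability $1-o(1)$.

*Step 2: compare Poisson samples.* Let $0<\lambda\le1$. Observe the copy of $\omega\in\Omega$ in block $i$ an independent Poisson number of times, with mean $\lambda\mu^i(\omega)$. In one block, the count vector $\alpha$ has probability
$$\frac{\lambda^{|\alpha|}}{\alpha!}\,\mathbb E\bigl[\mu^\alpha e^{-\lambda|\mu|}\bigr].$$
Its Taylor coefficients through $\lambda^{k-1}$ depend only on moments of degree at most $k-1$, so they agree under the two priors. Also, the total count in a block is at least $k$ with probability $O(\lambda^k)$.

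The total variation distance for one block is thus at most $A_2\lambda^k$, where $A_2>0$ depends only on the priors. For $\lambda=(\gamma/(2A_2n))^{1/k}$, the distance for all $n$ blocks is at most $\gamma/2$.

*Step 3: return to a fixed sample size.* Under either prior, the total count has mean $\lambda n\,\mathbb E|\mu|\to\infty$ and variance $O(\lambda n)$. If $M$ is at most half this mean, the count is at least $M$ with probability $1-o(1)$. This permits $M\le aC^{1-1/k}$ for a suitable $a>0$.

Given the measures $\mu^i$ and a count of at least $M$, the first $M$ points in a random ordering are independent draws from $\mathbb P$. The two mixtures of $\mathbb P^{\otimes M}$ are therefore at distance at most $\gamma/2+o(1)$.

A certificate is positive with probability at most $\delta$ under $\Pi_0$, and hence at most $\delta+\gamma/2+o(1)$ under $\Pi_1$. Conditioning on $\mathcal D_\kappa(\mathbb P)\ge\varepsilon$ and averaging proves the claim. ∎

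### 2.4 Comparison with the earlier certificates

The empirical-risk certificate of Kumar and Kargaran (2026a) is
$$L^{\rm ERM}=\Bigl[\widehat R_M-(1+\kappa)^2\sqrt{\log(1/\delta)/(2M)}\Bigr]_+^{1/2}.$$
Their label-based, class-centered, and prototype certificates are each at most $(\widehat s^{\,1/2}-\kappa\widehat t^{\,1/2})_+$. Here $\widehat s$ and $\widehat t$ are the empirical variances of $z$ and $\phi$ within the current reference classes.

**Proposition 2.6 (Distance from the optimal rate).** *Let $k\ge2$ and $0<\varepsilon<h_{k-1}$. For every large $C$, there is a law with $\mathcal D_\kappa(\mathbb P)>\varepsilon$ under which:*

1. *$\Pr(L^{\rm ERM}>0)\ge1/2$ requires $M=\Omega(C^{1-1/(2k-1)})$;*
2. *if $k\ge3$, the three class-based certificates vanish on every sample, for every choice of reference labels.*

*Proof.* Take the uniform mixture of the $n$ copies of $\mathbb Q$ from the preceding proof. Interpolate in each block that receives fewer than $k$ observations, and predict zero in the other blocks. An observation then has nonzero loss only if at least $k-1$ others share its block, and that loss is at most one. Thus $\mathbb E\widehat R_M\le(M/n)^{k-1}$. Markov's inequality gives $\Pr(L^{\rm ERM}>0)=O(\sqrt M(M/n)^{k-1})$, which proves the first claim.

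If $k\ge3$, any two pairs in the support are interpolable, so $\|z-z'\|\le\kappa\|\phi-\phi'\|$. Writing each variance as a sum of squared pairwise distances gives $\widehat s\le\kappa^2\widehat t$. ∎

## 3 A Dimension-Free Helly Theorem for Simplex Coordinates

We now show that a fixed prediction error always produces a conflict whose size is bounded independently of $C$.

**Theorem 3.1 (Local interpolation implies global approximation).** *There is an absolute constant $A_0$ such that, for all $\kappa\ge1$, $\vartheta\in[0,1]$, and integers $J\ge2$,*
$$\log k\ge A_0J^{5/2}\log J\quad\Longrightarrow\quad h_k\le19\kappa/\sqrt J.$$
*In particular, $h_k=O\bigl(\kappa(\log\log k/\log k)^{1/5}\bigr)$.*

The proof bounds the error by the positive spectrum of a Gram operator. Local interpolation controls this operator on functions of moderate $L^1$ norm. We construct such test functions separately at each spectral scale, because the coordinate means may have very different sizes.

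### 3.1 Reduction to a Gram operator

Fix a law $\mathbb Q$ with finite, $k$-wise interpolable support $\Omega$, where $k\ge2$. For $\omega=(\phi,z)\in\Omega$, put $u(\omega)=\frac12(\phi,z/\kappa)$. The $2C$ coordinate functions of $u$ satisfy
$$u_c\ge0,\qquad\sum_cu_c\le1.\tag{2}$$
Let $s_c=-1$ for $c\le C$ and $s_c=1$ for $c>C$. For a measure $\mu$ on $\Omega$, define
$$G_\mu=\sum_cs_c\,u_c\otimes u_c\quad\text{on }L^2(\mu),\qquad m_\mu(t)=\#\Bigl\{c:\int u_c\,d\mu>t\Bigr\}.$$

**Lemma 3.2.** *We have $\mathcal D_\kappa(\mathbb Q)^2\le4\kappa^2\operatorname{tr}(G_{\mathbb Q})_+$. Moreover, for every $\mu$ and every operator $Y$ on $L^2(\mu)$,*
$$\operatorname{tr}(Y^*G_\mu Y)\le\frac{|\mu|\,\|Y\|_{1\to1}^2}{k-1}.\tag{3}$$

*Proof.* The first part uses the factorization argument of Douglas (1966). Define $Uf=\frac12\int f\phi\,d\mathbb Q$ and $Vf=\frac1{2\kappa}\int fz\,d\mathbb Q$. Then $G=G_{\mathbb Q}$ equals $V^*V-U^*U$, so $V^*V\preceq U^*U+G_+$.

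The map $(Uf,G_+^{1/2}f)\mapsto Vf$ is therefore a well-defined contraction. Extending it by zero on the orthogonal complement gives $V=B_1U+B_2G_+^{1/2}$ with $\|B_1\|_2,\|B_2\|_2\le1$. Hence
$$\int\|z-\kappa B_1\phi\|^2d\mathbb Q=4\kappa^2\|V-B_1U\|_F^2\le4\kappa^2\operatorname{tr}G_+.$$

The second part uses Maurey's sampling argument (Pisier, 1981). Given $f\ne0$, draw $\omega_1,\dots,\omega_k$ independently from $|f|\,d\mu/\|f\|_{L^1}$. These pairs are interpolable, so
$$\sum_cs_c\Bigl(\sum_{i=1}^k\operatorname{sign}f(\omega_i)\,u_c(\omega_i)\Bigr)^2\le0.$$
Expand the squares and take expectations. Each of the $k(k-1)$ cross terms equals $\langle f,G_\mu f\rangle/\|f\|_{L^1}^2$. By (2), each of the $k$ diagonal terms is at least $-1$. Thus $\langle f,G_\mu f\rangle\le\|f\|_{L^1}^2/(k-1)$.

Apply this to $f=Ye_\omega$ for the orthonormal basis $e_\omega=\mathbf 1_{\{\omega\}}/\sqrt{\mu(\omega)}$, where $\mu(\omega)>0$. Since $\|e_\omega\|_{L^1}^2=\mu(\omega)$, summing gives (3). ∎

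### 3.2 Counting eigenvalues at one scale

Put $r=J^{3/2}$. We use the entire function
$$q(y)=\frac{\sin(r\sqrt y)}{r\sqrt y}=\sum_{j\ge0}\frac{(-r^2y)^j}{(2j+1)!}.\tag{4}$$
We also use a polynomial $p$ of degree $\ell=O(J\log J)$ with
$$0\le p\le1\ \text{on }[-1,1],\qquad p\le\tfrac1r\ \text{on }[-1,0],\qquad p\ge\tfrac12\ \text{on }[\tfrac1{2J},1].\tag{5}$$
Appendix A constructs $p$ and shows that the absolute values of its coefficients sum to at most $3^{\ell+1}$.

**Lemma 3.3.** *If $\log k\ge A_0J^{5/2}\log J$ with $A_0$ large enough, then for every measure $\mu$ on $\Omega$ and every $t>0$,*
$$N(G_\mu;t)\le2m_\mu(Jt)+\frac{24|\mu|}{J^3t}.$$

*Proof.* Write $G=G_\mu$, $w_c=\int u_c\,d\mu$, $\tau=Jt$, and $\Lambda=r^2\tau$.

*Step 1: damp the coordinates with large mean.* Define
$$T=\sum_c\frac{u_c\otimes u_c}{\max(w_c,\Lambda)},\qquad\widetilde G=\Lambda\sum_c\frac{s_c\,u_c\otimes u_c}{\max(w_c,\Lambda)}.$$
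The operator $T$ is positive semidefinite. Its kernel is symmetric and nonnegative, and $T1\le1$ by (2). Hence $\|T\|_{1\to1}\le1$. Termwise comparison gives $\|\widetilde G\|_{1\to1}\le\Lambda$ and $-\Lambda T\preceq\widetilde G\preceq\Lambda T$.

Set $S=q(T)$ and $G'=S\widetilde GS$. By (4),
$$\|S\|_2\le1,\qquad STS\preceq r^{-2}I,\qquad\|S\|_{1\to1}\le e^r/r.$$
Consequently,
$$\|G'\|_2\le\tau,\qquad\|G'\|_{1\to1}\le\tau e^{2r},\qquad\|G'\|_*\le\sum_c\|u_c\|^2\le|\mu|.\tag{6}$$
Only coordinates with $w_c>\Lambda$ contribute to $G-\widetilde G$. For these, $u_c\otimes u_c\preceq w_cT$, so $\|Su_c\|^2\le w_c/r^2$. Therefore
$$\|S(G-\widetilde G)S\|_*\le|\mu|/r^2.\tag{7}$$

*Step 2: count the eigenvalues of $G'$.* Let $Y=S\,p(G'/\tau)$. By (6),
$$\|Y\|_{1\to1}\le r^{-1}e^r\,3^{\ell+1}e^{2r\ell}.$$
As $r\ell=O(J^{5/2}\log J)$, a large enough $A_0$ ensures $\|Y\|_{1\to1}^2\le(k-1)/r^2$. Since $\|p(G'/\tau)\|_2\le1$, inequalities (3) and (7) give
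$$\operatorname{tr}\bigl(G'p(G'/\tau)^2\bigr)=\operatorname{tr}(Y^*\widetilde GY)\le2|\mu|/r^2.$$
By (5) and (6), the negative eigenvalues of $G'$ contribute at least $-|\mu|/r^2$ to the left side. Each eigenvalue above $t/2$ contributes at least $t/8$. The remaining contributions are nonnegative. Thus
$$N(G';t/2)\le\frac{24|\mu|}{r^2t}.\tag{8}$$

*Step 3: return to $G$.* Let $E_1$ be the orthogonal complement of $\{u_c:w_c>\tau\}$. Its codimension is at most $m_\mu(\tau)$, and the quadratic forms of $G$ and $\widetilde G$ agree on it. For $f\in E_1$, the Cauchy–Schwarz inequality and (2) give
$$\langle f,Tf\rangle=\frac1\Lambda\sum_{w_c\le\tau}\langle u_c,f\rangle^2\le\frac1\Lambda\sum_{w_c\le\tau}w_c\int u_cf^2d\mu\le\frac{\|f\|^2}{r^2}.$$
The spectral subspace $E_2$ of $T$ for $[0,r^{-2}]$ therefore also has codimension at most $m_\mu(\tau)$. On $E_2$, the eigenvalues of $S$ are at least $\sin1>2^{-1/2}$.

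Let $E_3$ be the spectral subspace of $G$ for $(t,\infty)$. Each nonzero $f\in E_1\cap E_2\cap E_3$ equals $Sg$ for a unique $g\in E_2$, and
$$\langle g,G'g\rangle=\langle f,Gf\rangle>t\|f\|^2\ge\tfrac t2\|g\|^2.$$
The min-max principle gives $N(G';t/2)\ge N(G;t)-2m_\mu(\tau)$. Combining this with (8) proves the lemma. ∎

### 3.3 Summing over scales

The term $|\mu|/t$ is not integrable in $t$ for fixed $\mu$. At each scale, we therefore keep only the pairs that have appreciable weight at that scale.

*Proof of Theorem 3.1.* Now let $w_c=\int u_c\,d\mathbb Q$. For $t>0$, define on $L^2(\mathbb Q)$
$$G^t=\sum_{w_c\le Jt}s_c\,u_c\otimes u_c,\qquad d_t=\sum_{w_c\le Jt}w_cu_c\le Jt.$$
Let $\Omega_t=\{d_t>t/J\}$. Write $P_t$ for multiplication by its indicator and $\mu_t$ for the restriction of $\mathbb Q$ to $\Omega_t$.

The absolute value of the kernel of $G^t$ has row integrals at most $d_t$. For $(I-P_t)G^t$, the row integrals are therefore at most $t/J$, and the column integrals are at most $Jt$. The Schur test gives $\|(I-P_t)G^t\|_2\le t$. Hence $\|G^t-P_tG^tP_t\|_2\le2t$.

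The difference $G_{\mathbb Q}-G^t$ has rank at most $m_{\mathbb Q}(Jt)$. Thus $G_{\mathbb Q}$ differs from $P_tG_{\mathbb Q}P_t=G_{\mu_t}\oplus0$ by an operator of norm at most $2t$ plus one of rank at most $2m_{\mathbb Q}(Jt)$. Weyl's inequalities, Lemma 3.3, and $m_{\mu_t}\le m_{\mathbb Q}$ yield
$$N(G_{\mathbb Q};3t)\le4m_{\mathbb Q}(Jt)+\frac{24\,\mathbb Q(\Omega_t)}{J^3t}.$$

Since $\sum_cw_c\le1$, we have $\int_0^\infty m_{\mathbb Q}(Jt)\,dt\le1/J$. Markov's inequality gives $\mathbb Q(\Omega_t)\le(J/t)\sum_{w_c\le Jt}w_c^2$, so
$$\int_0^\infty\mathbb Q(\Omega_t)\frac{dt}t\le J\sum_{w_c>0}w_c^2\int_{w_c/J}^\infty\frac{dt}{t^2}\le J^2.$$
It follows that
$$\operatorname{tr}(G_{\mathbb Q})_+=3\int_0^\infty N(G_{\mathbb Q};3t)\,dt\le84/J.$$
Lemma 3.2 now gives $\mathcal D_\kappa(\mathbb Q)^2\le336\kappa^2/J$. ∎

**Remark 3.4 (Balanced coordinates).** Suppose that every coordinate of $\phi$ and $z$ has mean at most $\tau=b/C$ under $\mathbb Q$. Then one scale suffices, because $\|G_{\mathbb Q}\|_{1\to1}\le\tau$. Take $r=\frac14\log k$ in (4) and $Y=q(-G_{\mathbb Q}/\tau)$, so that $\|Y\|_{1\to1}\le e^r$.

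For every real $y$, we have $y\,q(-y/\tau)^2\ge y_+-\tau/r^2$. As $G_{\mathbb Q}$ has rank at most $2C$, inequality (3) gives
$$\operatorname{tr}(G_{\mathbb Q})_+\le\frac{2b}{r^2}+\frac{\sqrt k}{k-1}.$$
Hence $\mathcal D_\kappa(\mathbb Q)=O(\kappa\sqrt b/\log k)$.

## 4 Prediction Error without Small Conflicts

### 4.1 One-hot coordinates

**Proposition 4.1.** *For every $\vartheta$, $h_k=1$ when $k\le\kappa^2$. For $\vartheta=0$, $h_k=0$ when $k>\kappa^2$.*

*Proof.* Consider the uniform law on the pairs $(\mathrm e^i,\mathrm e^1)$, $1\le i\le C$. Any $j$ of them are interpolable exactly when $j\le\kappa^2$. The first row of an admissible $B^\top$ has norm at most $\kappa$, so the RMSE is at least $1-\kappa/\sqrt C$. Letting $C\to\infty$ proves the first claim.

Now let $k>\kappa^2$, so that $k\ge2$. In a $k$-wise interpolable one-hot family, each input has one successor, and each successor has at most $\lfloor\kappa^2\rfloor$ inputs. The corresponding zero-one matrix $B^\top$ has orthogonal rows of norm at most $\kappa$. It interpolates the whole family. ∎

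### 4.2 A Hadamard-transform example

For soft coordinates, no finite $k$ forces exact interpolation. We record all intermediate values of the fast Hadamard transform, as in the Feynman–Kitaev clock construction (Kitaev et al., 2002). By the uncertainty principle (Donoho & Stark, 1989), a sparse record with nonzero input must violate some step of the computation.

**Theorem 4.2 (Lower bound on the Helly errors).** *For $k\ge2$ and every integer $r\ge\max\{\kappa^2,2\log_2k\}$,*
$$h_k\ge\frac{\vartheta\kappa}{9(r+1)^{3/2}}.$$
*In the example, this lower bound on the RMSE holds for prediction matrices of arbitrary norm.*

*Proof.* *Step 1: define a signed family.* Let $n=2^r$ and $N=(r+1)n$. On $\mathbb R^n=(\mathbb R^2)^{\otimes r}$, let $U_t$ apply $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to factor $t$. The orthogonal matrix $H=U_r\cdots U_1$ has entries $\pm n^{-1/2}$.

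For $v=(v_0,\dots,v_r)\in\mathbb R^N$, define
$$\Gamma v=(v_t-U_tv_{t-1})_{t=1}^r,\qquad Zv=\beta v_0,\qquad\beta=\frac\kappa{2\sqrt r}\le\frac12.$$

*Step 2: verify local interpolation.* Suppose that $v$ has at most $k$ nonzero entries. The submatrix of $H$ indexed by the supports of $v_r$ and $v_0$ has Frobenius norm at most $k/(2\sqrt n)\le1/2$. The part of $Hv_0$ outside the support of $v_r$ thus has norm at least $\|v_0\|/2$. Telescoping gives
$$\tfrac12\|v_0\|\le\|v_r-Hv_0\|\le\sum_{t=1}^r\|v_t-U_tv_{t-1}\|\le\sqrt r\,\|\Gamma v\|.$$
Hence $\|Zv\|\le\kappa\|\Gamma v\|$. Any $k$ columns of $\Gamma$ are therefore mapped to the corresponding columns of $Z$ by a matrix of norm at most $\kappa$.

*Step 3: bound the global error.* The isometry
$$Vy=(r+1)^{-1/2}(y,\ U_1y,\ U_2U_1y,\ \dots,\ Hy)$$
satisfies $\Gamma V=0$. For every matrix $W$,
$$\|Z-W\Gamma\|_F^2\ge\|ZV\|_F^2=\frac{\beta^2n}{r+1}.\tag{9}$$

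*Step 4: pass to the simplex.* Embed column $j$ of $\Gamma/3$ in the first $rn$ coordinates of $\mathbb R^{2N}$ and call it $f^j$. Embed column $j$ of $Z/3$ in the next $n$ coordinates and call it $g^j$. Then
$$\|f^j\|_1+\|g^j\|_1\le\tfrac13\bigl(1+\sqrt2+\tfrac12\bigr)<1.$$
Complete $|f^j|+|g^j|$ to a probability vector $\rho^j$ by putting the missing mass in coordinate $N+j$. Let $\mathbb Q$ be uniform on the $2N$ pairs
$$\phi^{j,\pm}=\Bigl(1-\vartheta,\ \tfrac\vartheta2(\rho^j\pm f^j),\ \tfrac\vartheta2(\rho^j\mp f^j)\Bigr),\qquad z^{j,\pm}=\Bigl(1-\vartheta,\ \tfrac\vartheta2(\rho^j\pm g^j),\ \tfrac\vartheta2(\rho^j\mp g^j)\Bigr).$$
These vectors belong to $\Delta_{4N+1}^\vartheta$. One orthogonal change of basis turns them into
$$\Bigl(1-\vartheta,\ \tfrac\vartheta{\sqrt2}\rho^j,\ \pm\tfrac\vartheta{\sqrt2}f^j\Bigr)\quad\text{and}\quad\Bigl(1-\vartheta,\ \tfrac\vartheta{\sqrt2}\rho^j,\ \pm\tfrac\vartheta{\sqrt2}g^j\Bigr).$$
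By Step 2 and $\kappa\ge1$, any $k$ pairs are interpolated in this basis by an admissible matrix $\operatorname{diag}(1,I,W)$.

Conversely, let $W$ be the last diagonal block of an arbitrary prediction matrix $B^\top$ in this basis. The last blocks of the residuals at $(j,+)$ and $(j,-)$ differ by $\sqrt2\,\vartheta(g^j-Wf^j)$. The average of the two losses is thus at least $\frac12\vartheta^2\|g^j-Wf^j\|^2$. By (9), the mean squared error is at least
$$\frac{\vartheta^2}{18N}\cdot\frac{\beta^2n}{r+1}=\frac{\vartheta^2\kappa^2}{72\,r(r+1)^2}\ge\frac{\vartheta^2\kappa^2}{81(r+1)^3}.\qquad∎$$

### 4.3 The resulting exponents

**Corollary 4.3.** *For one-hot coordinates and every $\varepsilon\in(0,1)$,*
$$M^*(C,\varepsilon)=\Theta\bigl(C^{1-1/(\lfloor\kappa^2\rfloor+1)}\bigr).$$
*For each $\vartheta>0$, there are constants $a,A>0$, depending only on $\kappa$ and $\vartheta$, such that all sufficiently small $\varepsilon\notin\{h_1,h_2,\dots\}$ satisfy*
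$$M^*(C,\varepsilon)=\Theta\bigl(C^{1-1/k(\varepsilon)}\bigr),\qquad a\,\varepsilon^{-2/3}\le\log k(\varepsilon)\le A\,\varepsilon^{-5}\log(1/\varepsilon).$$

*Proof.* The first claim combines Theorem 2.2 and Proposition 4.1. For the second, let $k=k(\varepsilon)$. The lower bound follows from $h_k<\varepsilon$ and Theorem 4.2 with $r=\lceil\max\{\kappa^2,2\log_2k\}\rceil$. The upper bound follows from $h_{k-1}>\varepsilon$ and Theorem 3.1 with $J=\lceil(19\kappa/\varepsilon)^2\rceil$. ∎

## 5 Discussion

### 5.1 The role of the simplex

Theorem 3.1 fails for vectors that are only bounded in Euclidean norm. Take $N\gg d$ unit inputs in $\mathbb R^d$ whose pairwise inner products have absolute value at most $1/(2k)$. Such inputs exist when $d$ is a sufficiently large multiple of $k^2\log N$. Assign them the outputs $\mathrm e^i/\sqrt2\in\mathbb R^N$.

The Gram matrix of any $k$ inputs is at least $I/2$, so any $k$ pairs are interpolated by a contraction. Yet the predictions of any linear map span at most $d$ dimensions, and its mean squared error is at least $(1-d/N)/2$. Conflicts of bounded size are therefore a consequence of the normalization (2).

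### 5.2 Limitations and further questions

**Statistical scope.** Optimality is in the minimax sense, and other certificates may do better on particular laws. The lower bound uses unknown, unequal class probabilities, some of which are zero. Excluding a prescribed positive tolerance is a stronger requirement than positivity and is not treated here.

**Quantitative scope.** When $\varepsilon$ equals one of the numbers $h_k$, Propositions 2.3 and 2.5 still give bounds, but these need not match. For soft coordinates, the power of $1/\log k$ in $h_k$ remains open between $1/5$ and $3/2$. The Hadamard example with $\vartheta=1$ has all coordinate means at most $3/C$. For such balanced laws, Remark 3.4 narrows the range to between $1$ and $3/2$.

## 6 Conclusion

For fixed $\kappa\ge1$ and all but countably many error levels, refuting norm-bounded closure takes $\Theta(C^{1-1/k})$ independent pairs in the worst case, where $k$ is an approximate Helly number. The earlier certificates can be improved to this rate, and no distribution-free certificate beats the interpolation check by more than a constant factor. The simplex keeps the exponent below one. For soft coordinates, however, the gap to one is exponentially small in a power of $1/\varepsilon$.

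## Appendix A: The Polynomial in (5)

We combine approximation with majority amplification, following Diakonikolas et al. (2010). Jackson's theorem states that a $b$-Lipschitz function on $[-1,1]$ is uniformly within $6b/n$ of a polynomial of degree at most $n$ (Rivlin, 1969).

Apply it to the function that equals $1/6$ on $[-1,0]$, equals $5/6$ on $[1/(2J),1]$, and is linear in between. We obtain a polynomial $p_0$ of degree at most $48J$ that maps $[-1,1]$ into $[0,1]$. It is at most $1/3$ on the first interval and at least $2/3$ on the second.

Let $n$ be the least odd integer above $18\log r$, and set
$$p=\sum_{j>n/2}\binom nj\,p_0^{\,j}(1-p_0)^{n-j}.$$
Its degree is $\ell=O(J\log J)$. Hoeffding's inequality gives $p\le e^{-n/18}\le1/r$ on the first interval and $p\ge1-1/r\ge1/2$ on the second. This proves (5).

Since $|p|\le1$ on $[-1,1]$, its Chebyshev coefficients have absolute value at most $2$. By the three-term recurrence, the absolute values of the coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. The corresponding sum for $p$ is at most $2\sum_{j\le\ell}3^j\le3^{\ell+1}$.

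## Appendix B: Stability of the Interpolation Check

Let $\vartheta=1$ and $\varepsilon>h_k$. Choose $\beta\in(0,1)$ with $h':=(h_k+\kappa\beta)/(1-\beta)<\varepsilon$. Then choose $\eta>0$ with $4\kappa\sqrt k\,\eta+4\eta^2\le\kappa^2\beta^2$.

Suppose that, among $N$ pairs, every subfamily of size at most $k$ has an admissible fit with total squared error at most $\eta^2$. Append $n\ge\max\{N,k/\eta^2\}$ coordinates and put
$$\widetilde\phi^i=\bigl((1-\beta)\phi^i,\ \beta\mathrm e^i\bigr),\qquad\widetilde z^i=\bigl((1-\beta)z^i,\ \beta\mathbf 1_n/n\bigr).$$
For a unit vector $v$ with at most $k$ nonzero entries, let $y=(1-\beta)\|\sum_iv_i\phi^i\|\le\sqrt k$. Then
$$\Bigl\|\sum_iv_i\widetilde z^i\Bigr\|^2\le(\kappa y+2\eta)^2\le\kappa^2(y^2+\beta^2)=\kappa^2\Bigl\|\sum_iv_i\widetilde\phi^i\Bigr\|^2.$$
The new family is thus $k$-wise interpolable and has an admissible fit with RMSE at most $h_k$. The leading $C\times C$ block of this fit has RMSE at most $h'$ on the original family.

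Repeat the proof of Proposition 2.3 with $h'$ in place of $h_k$, and with "minimum total squared error above $\eta^2$" in place of "not interpolable". This property also passes to larger families. We obtain $\Pr(M\widehat R_M>\eta^2)\ge1-\delta$ whenever $\mathcal D_\kappa(\mathbb P)\ge\varepsilon$ and $M\ge A'C^{1-1/k}$, with $A'$ independent of $C$.
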